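# SHARP UTILITY-FREE BOUNDS ON THE LIQUIDITY PREMIUM FOR SMALL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

We study infinite-horizon consumption with one stock, constant coefficients and a proportional round-trip cost $\varepsilon$, for an agent who starts with cash. The liquidity premium is the extra mean return on the stock which compensates the agent for this cost. We determine its supremum over all nondecreasing concave utility functions and all initial wealths. For sufficiently small $\varepsilon$, and off one hypersurface of parameters, the supremum is given exactly by an elementary scalar equation. On that hypersurface the same formula holds up to $O(\varepsilon)$. In either case the supremum is $K\varepsilon^{2/3}+O(\varepsilon)$, with $K>0$ explicit.

We also consider the infimum over unsatiated agents with finite value. If every power-utility agent with finite frictionless value holds some cash, with Merton proportions bounded away from one, the infimum is found exactly for small $\varepsilon$ and is again of order $\varepsilon^{2/3}$. Otherwise it is $O(\varepsilon)$. The single utility function $\min(c,1)$ shows that each exact bound is sharp.

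**1. Introduction.** Constantinides [4] measured the importance of transaction costs by the change in mean return which offsets them. For power utility, he found this *liquidity premium* to be small. Davis and Norman [6] and Shreve and Soner [16] solved the underlying control problem. The Appendix to [16] shows that the premium is of order $\varepsilon^{2/3}$ when the utility is $c^p/p$, $0<p<1$, and the Merton proportion is less than one. Janeček and Shreve [11] found the leading coefficient.

Later work widened the class of preferences. Soner and Touzi [17] proved an expansion of the value function for smooth, strictly concave utilities, under hypotheses which include an a priori bound of the expected order. Bouchard and Muhle-Karbe [2] established such a bound for terminal wealth and bounded absolute risk aversion. Kallsen and Muhle-Karbe [13] derived formal expansions in great generality. Each of these results fixes the utility function before the cost tends to zero. They do not say how large the premium can be made, at a given cost, by a choice of preferences. The question matters because the premia in the basic model are widely thought too small, and larger ones have been sought by enriching the model; see Lynch and Tan [14].

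We answer this question for small costs, and so determine how far the estimate in the Appendix to [16] can be extended and improved. The upper bound of order $\varepsilon^{2/3}$ holds with one constant for all concave utilities and all wealths, without smoothness, growth or Inada conditions. Off one hypersurface of parameters we find the best such bound exactly, not only to leading order. We also find when there is a uniform lower bound of the same order, and in that case we identify it exactly. To our knowledge, no bound uniform over preferences was previously available in this model.

The answer is tied to another part of [16], the discussion of finiteness in its Sections 5 and 12. Merton's consumption rate for power utility vanishes at two exponents, $p\in(0,1)$ and $q>1$. The first is the exponent at which the frictionless value becomes infinite. The second does not belong to a concave power utility and plays no role in [16]. One of these two exponents determines the largest premium. When it is $p$, the largest premium is precisely the extra return at which the problem with utility $c^p$ and transaction costs ceases to be finite.

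Several ingredients come from earlier work. Testing concave functions by angle functions is classical; see Rothschild and Stiglitz [15], and Dybvig [8] for the distributional view of portfolio choice. The homogeneous solutions we use are those of the long-run problem of Dumas and Luciano [7]. For the exponent $p$, our equation (2.5) is, in other coordinates, the "gap" equation of Gerhold, Guasoni, Muhle-Karbe and Schachermayer [9]. The finiteness threshold was characterized by Choi, Sîrbu and Žitković [3]; see also Hobson, Tse and Zhu [10]. The exponent $q$ is familiar from the lifetime ruin problem of Young [18], studied with transaction costs by Bayraktar and Zhang [1]. Our shadow prices are of the kind used in [12], [9] and [3], and the subsolution method follows [16] and [17].

Section 3 reduces the upper bound to the utility $\min(c,1)$. Section 4 shows that the frictionless value for this utility consists of two powers, with exponents $p$ and $q$. In Sections 5 and 6 we use the exact homogeneous solution on the piece where trading is more expensive. On the other piece there is a surplus of order $\varepsilon^{2/3}$. This surplus pays for the errors of order $\varepsilon$ caused by the junction and by the initial purchase, which is why the final formula has no error term. Sections 7 and 8 give the lower bounds.

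**2. Formulation of the model and main results.** Fix $r,\sigma,\beta>0$ and $\alpha>r$, and set
$$m\triangleq\alpha-r,\qquad k\triangleq m/\sigma^2 .$$
Let $W$ be a Brownian motion with its augmented filtration. For a process $F$, write
$$\langle F\rangle\triangleq E\int_0^\infty e^{-\beta t}F(t)\,dt,$$
with $\langle F\rangle=-\infty$ if $\langle F^-\rangle=\infty$. A *utility function* is a nondecreasing concave $U:[0,\infty)\to[-\infty,\infty)$ which is finite on $(0,\infty)$ and has $U(0)=U(0+)$.

In the market with costs, the stock has mean rate of return $\alpha+\rho$, where $\rho\ge0$. As in [16], the agent's holdings obey
$$dX=(rX-C)\,dt-dL+(1-\mu)\,dM,$$
$$dY=(\alpha+\rho)Y\,dt+\sigma Y\,dW+(1-\lambda)\,dL-dM .$$
Here $C\ge0$, $L$ and $M$ are adapted, and $L,M$ are right-continuous and nondecreasing. Solvency requires $X+(1-\mu)Y\ge0$ and $X+Y/(1-\lambda)\ge0$.

We take $X(0-)=x>0$ and $Y(0-)=0$, so the first purchase is also charged. Rescaling $Y$ multiplies the bid $1-\mu$ and the ask $1/(1-\lambda)$ by a common factor. Thus only
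$$\varepsilon\triangleq-\log[(1-\lambda)(1-\mu)]>0$$
matters, and we may use any bid and ask with ratio $e^\varepsilon$. Let $\mathcal C(x)$ be the set of feasible consumption processes, and put
$$v_U(x;\rho,\varepsilon)\triangleq\sup_{C\in\mathcal C(x)}\langle U(C)\rangle .$$

The frictionless market has mean rate of return $\alpha$. It is complete, and its value function is (see [5])
$$V_U(x)\triangleq\sup\{\langle U(C)\rangle;\ C\ge0,\ \langle ZC\rangle\le x\},\qquad Z(t)\triangleq e^{(\beta-r-\sigma^2k^2/2)t-\sigma kW(t)} .$$
The *liquidity premium* is
$$\rho_U(x,\varepsilon)\triangleq\inf\{\rho\ge0;\ v_U(x;\rho,\varepsilon)\ge V_U(x)\}.$$
When $U(c)=\min(c,1)$, we write simply $v$ and $V$.

The equation
$$\beta-rs=\frac{mks}{2(1-s)}\tag{2.1}$$
has two roots $0<p<1<q$, with $pq=\beta/r$. Our $p$ is the number $\bar p$ in (5.6) of [16]. Put $\theta_s\triangleq k/(1-s)$ for $s\in\{p,q\}$. Then $\theta_q<0<\theta_p$, and
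$$\theta_p+\theta_q=k+\frac{2(\beta-r)}{m},\qquad \theta_p\theta_q=-\frac{2r}{\sigma^2}.\tag{2.2}$$
The number $\theta_p$ is the supremum of the Merton proportions of power-utility agents with finite value.

Suppose $\theta_s\ne1$. For small $\delta>0$, define
$$B(u)\triangleq1-\theta_se^u,\qquad G(u)\triangleq2k(\cosh\delta-\cosh u),\tag{2.3}$$
$$\mathcal E_s(\delta)\triangleq\int_{-\delta}^{\delta}\frac{G(u)\,du}{B(u)\,[B(u)-G(u)]}=\frac{4k\delta^3}{3(1-\theta_s)^2}+O(\delta^5).\tag{2.4}$$
This function is odd and analytic near zero, and hence strictly increasing there. For small $\varepsilon$, set
$$\rho_s(\varepsilon)\triangleq m(\cosh\delta-1),\qquad\text{where }\ \mathcal E_s(\delta)=\varepsilon.\tag{2.5}$$
Then
$$\rho_s(\varepsilon)=K_s\varepsilon^{2/3}+O(\varepsilon^{4/3}),\qquad K_s\triangleq\frac m2\left(\frac{3(1-\theta_s)^2}{4k}\right)^{2/3}.$$
Throughout, the constants in $O(\cdot)$ and the meaning of "small" depend only on $r,\alpha,\sigma,\beta$.

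THEOREM 2.1. *Let $s=p$ if $\theta_p+\theta_q>2$, and $s=q$ otherwise. If $\theta_p+\theta_q\ne2$, then for all small $\varepsilon$,*
$$\sup_{U,\,x}\rho_U(x,\varepsilon)=\rho_s(\varepsilon),$$
*where the supremum is over all utility functions and all $x>0$. If $\theta_p+\theta_q=2$, the supremum lies between $\rho_s(\varepsilon)$ and $\rho_s(\varepsilon)+O(\varepsilon)$.*

The index $s$ is the one for which $|1-\theta_s|$ is larger. In particular, $|1-\theta_s|>1$.

Call $(U,x)$ *regular* if $V_U(x)<V_U(x')<\infty$ for some $x'>x$. This excludes only agents whose value is infinite or already maximal.

THEOREM 2.2. *If $\theta_p<1$, then for all small $\varepsilon$,*
$$\inf_{(U,x)\ \mathrm{regular}}\rho_U(x,\varepsilon)=\rho_p(\varepsilon).$$
*If $\theta_p\ge1$, this infimum is $O(\varepsilon)$.*

EXAMPLE 2.3. Take $r=\beta=0.02$, $\alpha=0.08$ and $\sigma=0.2$. Then $\theta_p=2$ and $\theta_q=-\frac12$, so the largest premium is $\rho_q(\varepsilon)$, with $K_q\approx0.0325$. Replacing $\theta_s$ in the formula for $K_s$ by the Merton proportion of a power-utility agent with finite value always gives less than $0.019$. The case $\theta_p<1$ occurs, for instance, when $\beta=r$ and $\sigma^2>\alpha+r$.

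**3. Reduction to one utility function.** The following result holds for costs of any size.

PROPOSITION 3.1. *Fix $\rho$ and $\varepsilon$. If $v(x;\rho,\varepsilon)\ge V(x)$ for all $x>0$, then $v_U(x;\rho,\varepsilon)\ge V_U(x)$ for all $U$ and all $x>0$.*

PROOF. The dynamics are linear and the solvency region is a convex cone, so feasible policies can be added and scaled. Feasible consumption can also be reduced, and $rx\in\mathcal C(x)$. Hence $v_U$ is concave and nondecreasing in $x$, and is greater than $-\infty$. It is therefore continuous or identically $+\infty$.

Let $\langle ZC\rangle\le x$ and $\langle U(C)\rangle>-\infty$. Fix $\gamma,\iota>0$ and an integer $N$. For $1\le i\le N$, put
$$A_i=\{C>i\gamma\},\qquad x_i=\langle Z1_{A_i}\rangle .$$
Then $\gamma\sum x_i\le x$ and $\langle1_{A_i}\rangle\le V(x_i)$. By hypothesis, there is $C_i\in\mathcal C(x_i)$ with $0\le C_i\le1$ and $\langle C_i\rangle\ge\langle1_{A_i}\rangle-\iota$; take $C_i=0$ if $x_i=0$. The process
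$$\hat C=\gamma+\gamma\sum_iC_i$$
belongs to $\mathcal C(x+\gamma/r)$.

The increments $\Delta_i=U((i+1)\gamma)-U(i\gamma)$ are nonnegative and nonincreasing. Since $U$ dominates its piecewise linear interpolant,
$$U(\hat C)\ge U(\gamma)+\sum_i\Delta_iC_i .$$
By monotonicity of $U$,
$$U(\gamma)+\sum_i\Delta_i1_{A_i}\ge U\big(C\wedge(N+1)\gamma\big).$$
Applying $\langle\cdot\rangle$ and letting $\iota\downarrow0$, we obtain
$$v_U(x+\gamma/r;\rho,\varepsilon)\ge\big\langle U\big(C\wedge(N+1)\gamma\big)\big\rangle .$$
Let $N\to\infty$, then $\gamma\downarrow0$, and maximize over $C$. □

**4. The satiable agent without transaction costs.** Put
$$x_*\triangleq\frac{1-p}{r(q-p)},\qquad \pi_*\triangleq\frac{k}{r(q-p)} .$$
Call the wealth interval $(0,x_*)$ *side $p$* and the interval $(x_*,1/r)$ *side $q$*. For wealth $\ell$, define
$$\pi(\ell)\triangleq\begin{cases}\theta_p\ell&\text{on side }p,\\ \theta_q(\ell-1/r)&\text{on side }q,\end{cases}\qquad c(\ell)\triangleq1_{\{\ell>x_*\}},\qquad \xi(\ell)\triangleq\int_{x_*}^{\ell}\frac{d\ell'}{\pi(\ell')} .$$
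The function $\pi$ extends continuously to $x_*$, with value $\pi_*$, and $\xi$ maps $(0,1/r)$ onto $\mathbb R$. On side $s$, we have $\pi=\pi_*e^{\theta_s\xi}$, and we put
$$\Gamma\triangleq\pi_*e^{s\theta_s\xi}.$$
We shall use $s\theta_s=\theta_s-k$ and $r\ell-c=r\pi/\pi'$. Finally, let $j_s\triangleq s/(s-1)$, so that $j_p<0$ and $j_q>1$.

LEMMA 4.1. *We have $V=1/\beta$ on $[1/r,\infty)$, and $V=c/\beta+\Gamma/(s\theta_s)$ on side $s$. On $(0,1/r)$, the function $V$ is $C^2$ and*
$$\pi V'=\Gamma,\qquad \pi V''=-kV',\qquad \beta V=c+(r\ell-c+m\pi)V'+\tfrac12\sigma^2\pi^2V''.\tag{4.1}$$
*Its conjugate $J(z)\triangleq\sup_x\{V(x)-xz\}$ equals $\langle(1-zZ)^+\rangle$. There are $c_p,c_q>0$ such that*
$$J(z)=c_pz^{j_p}\quad(z\ge1),\qquad J(z)=\frac1\beta-\frac zr+c_qz^{j_q}\quad(0<z\le1).\tag{4.2}$$

PROOF. For the moment, define $V$ by the stated formulas. It is continuous at $x_*$ because
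$$\frac{x_*}p+\frac{1/r-x_*}q=\frac1{rpq}=\frac1\beta .$$
On both sides $V'=e^{-k\xi}$, which gives the $C^2$ property and the first two identities in (4.1). The third is (2.1). Conjugation gives (4.2), with $c_s=\pi_*(1-s)/(s\theta_s)$.

The function $J$ is bounded and $C^2$. It satisfies $\mathcal H_0J+(1-z)^+=0$, where
$$\mathcal H_0\triangleq\tfrac12\sigma^2k^2z^2\partial_{zz}+(\beta-r)z\partial_z-\beta\tag{4.3}$$
annihilates $z^{j_p}$ and $z^{j_q}$. Itô's rule yields $J(z)=\langle(1-zZ)^+\rangle$.

Since $\min(C,1)\le zZC+(1-zZ)^+$, the value is at most $xz+J(z)$. Equality holds for $C=1_{\{zZ<1\}}$ and $x=-J'(z)$. For $x\ge1/r$, take $C\equiv1$. □

**5. Construction of a subsolution.** Fix $s\in\{p,q\}$ with $\theta\triangleq\theta_s\neq1$. For small $\delta>0$, put
$$\bar\varepsilon\triangleq\mathcal E_s(\delta),\qquad \hat m\triangleq m\cosh\delta .$$
A position $(x,y)$ with $y>0$ and $\ell=x+y\in(0,1/r)$ is described by $\xi=\xi(\ell)$ and $\eta=\log(y/\pi(\ell))$. On either side,
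$$D\triangleq y\partial_y=e^\eta\partial_\xi+(1-\pi'e^\eta)\partial_\eta,\qquad \pi\partial_x=\partial_\xi-\pi'\partial_\eta .$$

Suppose the stock has excess return $\hat m$, the agent consumes at rate $c(\ell)$, and there is no trade. The discounted generator is then
$$\mathcal G=\tfrac12\sigma^2(D^2-D)+\hat mD+(r/\pi')\partial_\xi-\beta .$$
From (4.1),
$$\mathcal GV+c=me^\eta(\cosh\delta-\cosh\eta)\,\Gamma .\tag{5.1}$$
For a function $F(\xi)$ and $|\eta|\le2\delta$, (2.2) gives, on both sides,
$$\mathcal GF=\mathcal G_0F+O(\delta)(|F'|+|F''|),\qquad \mathcal G_0\triangleq\tfrac12\sigma^2(\partial_\xi-p\theta_p)(\partial_\xi-q\theta_q).\tag{5.2}$$
Purchases are governed by the operator
$$\mathcal B\triangleq y(\partial_y-e^{\bar\varepsilon}\partial_x)=\partial_\eta-(e^{\bar\varepsilon}-1)e^\eta(\partial_\xi-\pi'\partial_\eta).$$
Note also that $y(\partial_y-\partial_x)=\partial_\eta$.

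LEMMA 5.1. *There are a number $\eta_-=-\delta+O(\delta^3)$ and a smooth function $w_0$ on $[-2\delta,2\delta]$ such that*
$$w_0=O(\delta^4),\qquad w_0'=O(\delta^3),\qquad \sigma^2(1-\theta)^2w_0''=-m(\delta^2-\eta^2)+O(\delta^3),\tag{5.3}$$
$$w_0'(\delta)=0,\qquad w_0'(\eta_-)=\bar\varepsilon+O(\delta^4).\tag{5.4}$$
*On side $s$, the function $\phi\triangleq\Gamma(1+s\theta w_0(\eta))$ satisfies $\mathcal G\phi=0$, and $\mathcal B\phi=0$ at $\eta=\eta_-$.*

PROOF. On side $s$, we have $V+\Gamma w_0=c/\beta+\phi/(s\theta)$. By (5.1), the equation $\mathcal G\phi=0$ is therefore a linear ordinary differential equation for $w_0$. Its leading coefficient is $\frac12\sigma^2(1-\theta e^\eta)^2$, its other coefficients are bounded, and its right-hand side is $-me^\eta(\cosh\delta-\cosh\eta)$. Solve it with $w_0(\delta)=w_0'(\delta)=0$. Gronwall's inequality gives (5.3).

Define $u=u(\eta)$ by $D\phi=s\theta e^u\phi$, that is,
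$$e^u=e^\eta+\frac{(1-\theta e^\eta)\,w_0'}{1+s\theta w_0}.$$
Then $u=\eta+O(\delta^3)$, $u'=1+O(\delta^2)$ and $u(\delta)=\delta$. Let $\eta_-$ be the point at which $u=-\delta$.

Since $\partial_\xi\phi=s\theta\phi$ and $\beta-rs=sm\theta/2$, the equation $\mathcal G\phi=0$ becomes
$$Du=1-s\theta e^u-2k\cosh\delta+ke^{-u}=B(u)-G(u).$$
Moreover,
$$\frac{\phi_y}{\phi_x}=\frac{e^uB(\eta)}{e^\eta B(u)},\qquad D\eta=B(\eta),$$
and so $D\log(\phi_y/\phi_x)=-G(u)/B(u)$. The ratio $\phi_y/\phi_x$ equals $1$ at $u=\delta$. By (2.4), it equals $e^{\bar\varepsilon}$ at $u=-\delta$. Thus $\mathcal B\phi=0$ at $\eta_-$, and expanding this identity gives (5.4). □

Now let $s$ be as in Theorem 2.1. Call side $s$ the *critical side*. Let $\theta'$ be the slope of $\pi$ on the other side, and put
$$\kappa\triangleq(1-\theta')^2/(1-\theta)^2\le1 .$$
Equality holds precisely when $\theta_p+\theta_q=2$. We choose three functions of $\xi$, independent of $\delta$.

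- If $\kappa<1$, fix $b_0\in(\kappa,1)$ and a smooth $b$ with values in $[b_0,1]$. We require $b=1$ on the critical side, and $b=b_0$ for $|\xi|\ge1$ on the other side. If $\kappa=1$, take $b\equiv1$.
- Let $a=e^{-|\xi|}$ on the critical side and $a=1$ on the other.
- Let $g=1+a$ on the critical side. On the other side, let $g\ge1$ be smooth, equal to $2e^{N|\xi|}$ for $|\xi|\le1$ and constant for $|\xi|\ge2$, where $N=\theta_p-\theta_q+1$.

An exponential whose exponent lies outside $[q\theta_q,p\theta_p]$ is mapped by $\mathcal G_0$ to a positive multiple of itself. Hence, for some $c_1>0$,
$$\begin{aligned}\mathcal G_0(\Gamma a)&\ge c_1\Gamma a&&\text{on the critical side},\\ \mathcal G_0(\Gamma g)&\ge c_1\Gamma&&\text{for }|\xi|\le1\text{ on the other side}.\end{aligned}\tag{5.5}$$
The function $\Gamma g$ is continuous, and at $\xi=0$ its derivative jumps by
$$\pi_*[2(\theta_q-\theta_p)+2N-1]=\pi_*>0.\tag{5.6}$$

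Put $\tilde\eta=\eta/b(\xi)$, and define the *band* $\Sigma=\{\eta_-\le\tilde\eta\le\delta\}$. On $\Sigma$, set $w=b\,w_0(\tilde\eta)$ and
$$\Psi\triangleq V+\Gamma\big[w+A_1\delta\,aw+A_2\delta^3(g+s\theta w)\big].$$
This function is bounded, continuous, and smooth up to $\xi=0$ from each side. The ratios $\Psi_x/V'$ and $\Psi_y/V'$ are Lipschitz in $\eta$, uniformly in $\xi$.

PROPOSITION 5.2. *There are constants $A_1,A_2>0$ and $A_3\ge0$, with $A_3=0$ if $\kappa<1$, such that the following hold on $\Sigma$ for all small $\delta$.*

(i) *$(\mathcal G+A_3\delta^3D)\Psi+c\ge0$ for $\xi\ne0$.*

(ii) *$\Psi_x$ jumps upward as $\ell$ increases through $x_*$ with $y$ fixed.*

(iii) *$\Psi_x\ge V'/2$. Also $\Psi_y=\Psi_x$ where $\tilde\eta=\delta$, and $\Psi_y\ge e^{\bar\varepsilon}\Psi_x$ where $\tilde\eta=\eta_-$.*

(iv) *$\Psi\ge V+(e^{\bar\varepsilon}-1)\Gamma$.*

PROOF. We choose $A_1$, then $A_2$, then $A_3$, and finally the upper limit on $\delta$. The constants in $O(\cdot)$ do not depend on the $A_i$. By (5.3),
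$$w,\ w_\xi,\ w_{\xi\xi}=O(\delta^4),\qquad w_\eta,\ w_{\xi\eta}=O(\delta^3),\qquad w_{\eta\eta}=w_0''(\tilde\eta)/b .$$
On the critical side,
$$\Psi=\frac c\beta+\Big(\frac1{s\theta}+A_2\delta^3\Big)\phi+A_2\delta^3\Gamma a+A_1\delta\,\Gamma aw.\tag{5.7}$$

*Step 1. The edges.* At the upper edge, $w_\eta=0$, so $\Psi_y=\Psi_x$. At the lower edge on the critical side, (5.7) and Lemma 5.1 give
$$\mathcal B\Psi=\Gamma a\big[A_1\delta(\bar\varepsilon+O(\delta^4))+A_2O(\delta^6)\big].$$
At the lower edge on the other side, (5.4) gives
$$\mathcal B\Psi=\Gamma\big[O(\delta^4)+A_1\delta(\bar\varepsilon+O(\delta^4))+A_2O(\delta^6)\big].$$
Since $\bar\varepsilon$ has exact order $\delta^3$, we can fix $A_1$ so that both expressions are positive for any given $A_2$ and all sufficiently small $\delta$. Also $\Psi_x/V'\to1$ and $D\Psi/\Gamma\to1$ uniformly as $\delta\downarrow0$. This proves (iii).

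*Step 2. The junction and the level.* Since $V$ is $C^1$, (5.6) shows that the jump of $\Psi_x$ is
$$A_2\delta^3+O(\delta^3)(1+A_1\delta+A_2\delta^3).$$
Furthermore,
$$\Psi-V\ge\Gamma\big[A_2\delta^3-O(\delta^4)(1+A_1\delta+A_2\delta^3)\big].$$
Thus (ii) and (iv) hold if $A_2$ is large and $\delta$ is small.

*Step 3. The drift.* On the critical side, (5.2), (5.5) and (5.7) give
$$\mathcal G\Psi+c\ge\delta^3\Gamma a\big[A_2(c_1-O(\delta))-A_1O(1)\big],$$
which is nonnegative for large $A_2$ and small $\delta$.

On the other side, (5.1) and (5.3) give
$$\frac{\mathcal G(V+\Gamma w)+c}{\Gamma}=\frac m2\Big[\delta^2-b^2\tilde\eta^2-\frac\kappa b(\delta^2-\tilde\eta^2)\Big]+O(\delta^3).$$
The bracket equals $(1-\kappa/b)(\delta^2-\tilde\eta^2)+(1-b^2)\tilde\eta^2$, and $\tilde\eta^2\le\delta^2+O(\delta^4)$. Hence
$$\frac{\mathcal G\Psi+c}{\Gamma}\ge\frac m2\delta^2\min\Big\{1-\frac\kappa b,\,1-b^2\Big\}+A_2\delta^3\frac{\mathcal G_0(\Gamma g)}{\Gamma}-(1+A_1+A_2\delta)\,O(\delta^3).$$
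The first term is nonnegative. For $|\xi|\le1$, the second term dominates the error when $A_2$ is large, by (5.5).

For $|\xi|\ge1$, the ratio $\mathcal G_0(\Gamma g)/\Gamma$ is bounded. If $\kappa<1$, the first term is a fixed positive multiple of $\delta^2$, and it dominates all the rest. If $\kappa=1$, we use $D\Psi\ge\Gamma/2$ and take $A_3$ large. This proves (i). □

**6. Construction and verification of a policy.**

PROPOSITION 6.1. *In the setting of Proposition 5.2, let $0<\varepsilon<\bar\varepsilon$ and $\rho=\hat m-m+A_3\delta^3$. Then $v(x;\rho,\varepsilon)\ge V(x)$ for all $x>0$.*

PROOF. We may assume $x<1/r$. Put $\iota=(\bar\varepsilon-\varepsilon)/2$, and normalize the bid and ask to $e^\iota$ and $e^{\bar\varepsilon-\iota}$. By (iii) and the uniform Lipschitz property, there is $h_0\in(0,\delta/2)$ such that, in $\Sigma$,
$$\Psi_y\le e^\iota\Psi_x\ \text{ if }\tilde\eta\ge\delta-h_0,\qquad \Psi_y\ge e^{\bar\varepsilon-\iota}\Psi_x\ \text{ if }\tilde\eta\le\eta_-+h_0.\tag{6.1}$$

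At time zero, buy stock until the position reaches the lower edge of $\Sigma$. At that point $y\le\pi(\ell)$, so $x-\ell\le(e^{\bar\varepsilon}-1)\pi(\ell)$. Concavity of $V$ and (iv) give
$$\Psi\ge V(\ell)+(e^{\bar\varepsilon}-1)\pi(\ell)V'(\ell)\ge V(x).\tag{6.2}$$

From then on, consume at rate $C=c(X+Y)$. Whenever $\tilde\eta=\eta_-$, buy until $\tilde\eta=\eta_-+h_0$. Whenever $\tilde\eta=\delta$, sell until $\tilde\eta=\delta-h_0$. Along such a trade,
$$d\xi/d\log y=O(\delta^3),\qquad d\tilde\eta/d\log y\ge\tfrac12,$$
so the trade is well defined. By (6.1), it does not decrease $\Psi$.

Between trades, $Y$ is a geometric Brownian motion and
$$\dot X=rX-1_{\{X+Y>x_*\}} .$$
If the indicator may take any value in $[0,1]$ on $\{X+Y=x_*\}$, this differential inclusion has a solution for every continuous path of $Y$. The indicator is nondecreasing in $X$, so the solution is unique, depends continuously on the path, and is adapted. The process $X+Y$ has positive volatility. By the occupation formula it spends zero time at $x_*$, and the equation holds as written.

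Between trades, $\xi$ and $\log Y$ have bounded drift and diffusion coefficients. Thus $\xi$ does not explode. The trading times cannot accumulate, since $\tilde\eta$ must move by at least $h_0$ between consecutive trades. We have $Y>0$ and $X+Y>0$ at all times, so the policy is solvent.

Near $\ell=x_*$, we can write $\Psi=\Psi_1+(\ell-x_*)^+\Psi_2$ with $\Psi_1,\Psi_2$ smooth. Tanaka's formula applies, and its local time term is nonnegative by (ii). Together with (i), this shows that
$$e^{-\beta t}\Psi(X(t),Y(t))+\int_0^te^{-\beta t'}C(t')\,dt'$$
is a bounded submartingale. Letting $t\to\infty$ and using (6.2), we get $\langle C\rangle\ge V(x)$. Since $C\le1$, the proof is complete. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2.1. By Propositions 3.1 and 6.1,
$$\rho_U(x,\varepsilon)\le m(\cosh\delta-1)+A_3\delta^3$$
for all $U$ and $x$, whenever $\delta$ is small and $\mathcal E_s(\delta)>\varepsilon$. Let $\mathcal E_s(\delta)\downarrow\varepsilon$. □

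The same policy gives an estimate at small wealth.

LEMMA 6.2. *Suppose $\theta_p\ne1$, $\varepsilon$ is small and $\rho>\rho_p(\varepsilon)$. There are $p'<p$ and $c'>0$ such that $v(x;\rho,\varepsilon)\ge c'x^{p'}$ for all $x$ near zero.*

PROOF. Apply Lemma 5.1 with $s=p$ and with $\delta$ chosen so that $\bar\varepsilon>\varepsilon$ and $\hat m<m+\rho$. On side $p$, the generator is
$$\mathcal G'=\mathcal G+(m+\rho-\hat m)D .$$
The ratio $D\phi/\phi=p\theta_pe^u$ is bounded and bounded away from zero. Thus $\mathcal G'\phi/\phi$ has a positive lower bound, and $\mathcal G'(\phi^\gamma)\ge0$ for some $\gamma\in(0,1)$ close to one.

The function $\phi$ satisfies (6.1) for a suitable $h_0$. Run the preceding policy with $b\equiv1$ until the first time $T$ at which $\xi\ge-1$. Up to that time the position stays on side $p$, and $e^{-\beta t}\phi^\gamma$ is a bounded submartingale. After the initial purchase, $\phi$ is at least a constant multiple of $x^p$. Hence $Ee^{-\beta T}$ is at least a constant multiple of $x^{p\gamma}$.

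At time $T$, liquidate and consume the interest forever. Wealth at $T$ is bounded away from zero, so the claim follows with $p'=p\gamma$. □

**7. Shadow prices and sharpness of the upper bound.** Fix $s$ with $\theta=\theta_s\ne1$, and let $\mathcal E_s(\delta)=\varepsilon$ be small. Normalize the bid and ask to $1$ and $e^\varepsilon$. Write $j=j_s$ and $\hat k=k\cosh\delta$.

For $u\in[-\delta,\delta]$, we now let $D=(B-G)\partial_u$, and set
$$\omega=\theta e^u,\qquad n=ke^u,\qquad f=-G/B,\qquad \nu=n+\omega f .$$
Define $\zeta$ and $h$ by
$$D\zeta=f,\quad \zeta(\delta)=0;\qquad Dh=j\omega fh,\quad h(0)=1 .$$
By (2.4), $\zeta$ takes values in $[0,\varepsilon]$. Both $D\zeta$ and $Dh$ vanish at $u=\pm\delta$. Moreover,
$$h=1+O(\delta^3),\qquad Dh=O(\delta^2),\qquad D^2h=O(\delta).$$
Using $G=2\hat k-n-k^2/n$ and $B=1-\omega$, we compute
$$\begin{aligned}Df&=(1+f)(2n-2\hat k-f+2\omega f),\\ D(\omega f)&=\omega(1+f)(2n-2\hat k+\omega f).\end{aligned}\tag{7.1}$$

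Let $\tau(u)=\int_0^u(B-G)^{-1}du'$, so that $D=\partial_\tau$. Define the process $u(t)$ by letting $\tau(u(t))$ be $\sigma W(t)+\sigma^2(\hat k-\frac12)t$, reflected at the two ends of the range of $\tau$.

Let $0\le\rho\le\rho_s(\varepsilon)$ and $\Delta=(\rho_s(\varepsilon)-\rho)/\sigma^2$. If $S$ is the stock price, then $e^{\zeta(u)}S$ has volatility $\sigma(1+f)$. By Itô's rule and (7.1), its excess return is
$$\sigma^2\big[(1+f)(\hat k+\tfrac12f)+\tfrac12Df-\Delta\big]=\sigma^2(1+f)\nu_\rho,\qquad \nu_\rho\triangleq\nu-\frac{\Delta}{1+f}.$$
Note that $\nu_\rho=k+O(\delta)$. Define $\hat Z$ by
$$d\hat Z=\hat Z\,[(\beta-r)\,dt-\sigma\nu_\rho\,dW],\qquad \hat Z(0)=1 .$$
Since $\nu_\rho$ is bounded, $\langle\hat Z\rangle=\langle Z\rangle=1/r$.

The price $e^\zeta S$ lies between the bid and ask prices. For any solvent policy, therefore,
$$e^{-\beta t}\hat Z\,(X+e^\zeta Y)+\int_0^te^{-\beta t'}\hat ZC\,dt'$$
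is a nonnegative local supermartingale. It follows that $\langle\hat ZC\rangle\le x$. With $\tilde U(z)=\sup_{c\ge0}\{U(c)-cz\}$, we obtain
$$v_U(x;\rho,\varepsilon)\le xz+\langle\tilde U(z\hat Z)\rangle\qquad\forall z>0.\tag{7.2}$$

On functions with $DF=0$ at $u=\pm\delta$, the discounted generator of $(z\hat Z,u)$ is
$$\mathcal H_\rho F=\sigma^2\big[\tfrac12\nu_\rho^2z^2F_{zz}-\nu_\rho zDF_z+\tfrac12D^2F+(\hat k-\tfrac12)DF\big]+(\beta-r)zF_z-\beta F .$$
Write $\mathcal H$ for this operator when $\Delta=0$. Then
$$(\mathcal H_\rho-\mathcal H)F=-\frac{\sigma^2\Delta}{1+f}\Big[\tfrac12(\nu+\nu_\rho)z^2F_{zz}-zDF_z\Big].\tag{7.3}$$

LEMMA 7.1. *We have $\mathcal H(z^jh)=0$.*

PROOF. We use $\mathcal H_0z^j=0$, then (7.1) and $\nu=n+\omega f$:
$$\begin{aligned}\frac{2\mathcal H(z^jh)}{j\sigma^2z^jh}&=(j-1)(\nu^2-k^2)-2j\nu\omega f+j\omega^2f^2+D(\omega f)+(2\hat k-1)\omega f\\ &=(j-1)(n^2-k^2)+\omega(2n-2\hat k+G)\\ &=(n^2-k^2)\,(j-1+\omega/n).\end{aligned}$$
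The last factor vanishes, because $j-1=1/(s-1)=-\theta/k$. □

PROPOSITION 7.2. *For each $\rho'\in[0,\rho_s(\varepsilon))$, there is $x\in(0,1/r)$ such that*
$$\sup_{0\le\rho\le\rho'}v(x;\rho,\varepsilon)<V(x).$$

PROOF. For $F=z^jh$, the bracket in (7.3) is $[kj(j-1)+O(\delta)]F$, and $j(j-1)>0$. By Lemma 7.1, the ratio $\mathcal H_\rho F/F$ has a negative upper bound, uniformly for $\rho\le\rho'$. By continuity, the same is true for $F=z^ih$, where $i=(1+\iota)j$ and $\iota>0$ is sufficiently small. Itô's rule then gives a constant $R$ with
$$\langle\hat Z^i\rangle\le R\qquad\text{for all }\rho\le\rho'.$$

If $s=p$, then $i<j<0$ and $(1-z)^+\le z^i$. By (4.2), for large $z$,
$$\langle(1-z\hat Z)^+\rangle\le Rz^i<J(z).$$
If $s=q$, then $i>j>1$ and $(1-z)^+\le1-z+z^i$. For $z$ near zero,
$$\langle(1-z\hat Z)^+\rangle\le\frac1\beta-\frac zr+Rz^i<J(z).$$
In either case, take $x=-J'(z)$. Then $V(x)=xz+J(z)$, and (7.2) gives the result. □

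Proposition 7.2 shows that $\sup_x\rho_U(x,\varepsilon)\ge\rho_s(\varepsilon)$ for $U=\min(c,1)$. This completes the proof of Theorem 2.1.

REMARK 7.3. Suppose $\theta_p\neq1$ and $\varepsilon$ is small, and consider the utility $c^p$. If $\rho<\rho_p(\varepsilon)$, the preceding proof gives $\langle\hat Z^{j_p}\rangle<\infty$, so the value with costs is finite by (7.2). If $\rho>\rho_p(\varepsilon)$, the value is infinite, by Lemma 6.2, homogeneity and $c^p\ge\min(c,1)$. Thus $\rho_p$ is the finiteness threshold studied in [3] and [10].

Consequently, when $\theta_p+\theta_q>2$, the least return which compensates every risk-averse agent is exactly the return at which this one problem becomes ill posed.

**8. The least premium.** We first show that, when $\theta_p<1$, a single shadow price serves for every agent.

PROPOSITION 8.1. *Assume $\theta_p<1$, and take $s=p$ in Section 7. For small $\varepsilon$ and $0\le\rho\le\rho_p(\varepsilon)$,*
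$$\langle(1-z\hat Z)^+\rangle<J(z)\qquad\forall z>0 .$$

PROOF. Write $j=j_p$, $j'=j_q$ and $\Lambda=z^2J''$. The function $\Lambda$ is positive, bounded and continuous. It is a multiple of $z^j$ for $z\ge1$ and of $z^{j'}$ for $z\le1$. Put
$$\tilde h=\frac{h-1}{j(j-1)},\qquad \psi=(\delta^2-u^2)^2,\qquad c_2=\frac{(j'-j)\sigma^2k^3}{1-\theta_p}>0 .$$
Then $\tilde h=O(\delta^3)$ and
$$D\tilde h=-nfh=\frac{k^2(\delta^2-u^2)}{1-\theta_p}+O(\delta^3).\tag{8.1}$$

We choose new cutoff functions of $z$. Let $b$ be smooth, with values in $[0,1]$, equal to $0$ for $z\ge1$ and to $1$ for $z\le1/e$. Let $g\ge1$ equal $1$ for $z\ge1$, equal $z^{j-j'-1}$ on $[1/e,1]$, be smooth on $(0,1]$ and be constant near zero.

On $[1/e,1]$, the function $\Lambda g$ is a multiple of $z^{j-1}$. Hence $\mathcal H_0(\Lambda g)/\Lambda$ has a positive lower bound there, and $(\Lambda g)'$ jumps upward at $z=1$. Define
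$$\Phi\triangleq J+\Lambda\big[\tilde h-c_3b\psi-A\delta^3gh\big],\qquad c_3\triangleq\frac{c_2}{4\sigma^2(1-\theta_p)^2}.$$
This function is bounded and continuous, and $D\Phi=0$ at $u=\pm\delta$. For large $A$ and small $\delta$, we have $\Phi<J$, and $\Phi_z$ jumps downward at $z=1$.

We claim that
$$\mathcal H\Phi+(1-z)^+\le0\qquad\text{for }z\ne1.\tag{8.2}$$
For $z>1$, $\Phi$ is a multiple of $z^jh$, and Lemma 7.1 gives equality.

On a side where $\Lambda$ has exponent $i$, we have
$$\begin{aligned}\frac{\mathcal H(J+\Lambda\tilde h)+(1-z)^+}{\sigma^2\Lambda}={}&\tfrac12(\nu^2-k^2)\big[1+i(i-1)\tilde h\big]-i\nu D\tilde h\\&+\tfrac12D^2\tilde h+(\hat k-\tfrac12)D\tilde h .\end{aligned}$$
This vanishes for $i=j$. For $i=j'$, it therefore equals $-(j'-j)\nu D\tilde h+O(\delta^4)$. Using (8.1) and $\psi''=12u^2-4\delta^2$, we find, for $z<1$,
$$\begin{aligned}\frac{\mathcal H\Phi+1-z}{\Lambda}&=-c_2(\delta^2-u^2)+\frac{c_2}2b\,(\delta^2-3u^2)-A\delta^3\frac{\mathcal H_0(\Lambda g)}{\Lambda}+(1+A\delta)O(\delta^3)\\ &\le-\frac{c_2}2b\,\delta^2-A\delta^3\frac{\mathcal H_0(\Lambda g)}{\Lambda}+(1+A\delta)O(\delta^3).\end{aligned}$$
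On $[1/e,1)$, the second term dominates the error when $A$ is large. On $(0,1/e]$, the first term dominates the others when $\delta$ is small. This proves (8.2).

For $F=\Phi$, the bracket in (7.3) is $(k+o(1))\Lambda>0$, uniformly as $\delta\downarrow0$. So (8.2) also holds for $\mathcal H_\rho$. The Itô–Tanaka formula, whose local time term is now nonpositive, gives
$$\langle(1-z\hat Z)^+\rangle\le\Phi(z,u(0))<J(z).\qquad□$$

PROOF OF THEOREM 2.2. *Case 1: $\theta_p<1$.* Let $(U,x)$ be regular. Then $V_U$ has a supergradient $z>0$ at $x$. For any $C$ with values in $[1/N,N]$,
$$\langle U(C)-zZC\rangle\le V_U(\langle ZC\rangle)-z\langle ZC\rangle\le V_U(x)-xz .$$
Maximizing pointwise and letting $N\to\infty$, we obtain
$$xz+\langle\tilde U(zZ)\rangle\le V_U(x)<\infty.\tag{8.3}$$

Let $\rho\le\rho_p(\varepsilon)$. By Proposition 8.1, scaling, and $\langle\hat Z\rangle=\langle Z\rangle$, we have, for every $y>0$,
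$$\langle(y-z\hat Z)^+\rangle<\langle(y-zZ)^+\rangle,\qquad \langle(z\hat Z-y)^+\rangle<\langle(zZ-y)^+\rangle .$$
For $y=0$, both relations hold with equality. Now
$$\tilde U(z)=U(1)-z+\int_0^1(z-U'(c))^+dc+\int_1^\infty(U'(c)-z)^+dc,$$
and $U'>0$ on a set of positive measure. Hence $\langle\tilde U(z\hat Z)\rangle<\langle\tilde U(zZ)\rangle$.

By (7.2) and (8.3), $v_U(x;\rho,\varepsilon)<V_U(x)$. Thus $\rho_U(x,\varepsilon)\ge\rho_p(\varepsilon)$.

Conversely, let $\rho>\rho_p(\varepsilon)$. Near zero, $V$ is a multiple of $x^p$. By Lemma 6.2, $v(x;\rho,\varepsilon)>V(x)$ for $x$ near zero, and such a pair $(\min(c,1),x)$ is regular. So the infimum is $\rho_p(\varepsilon)$.

*Case 2: $\theta_p>1$.* Take the power utility with exponent $s=1-k<p$, or the logarithm if $k=1$. Merton's optimal policy holds only stock and consumes a constant fraction $A>0$ of wealth per unit time. Its consumption satisfies $Ee^{-\beta t}C^s(t)=C^s(0)e^{-At}$.

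With costs, spend all cash on stock at time zero and sell at the same proportional rate. This finances $e^{\rho t-\varepsilon}C(t)$. The two utilities are equal when
$$\rho=A(1-e^{-s\varepsilon})/s,$$
or $\rho=\beta\varepsilon$ for the logarithm. The infimum is therefore $O(\varepsilon)$.

*Case 3: $\theta_p=1$.* For any $\rho>0$, (2.1) gives $Ee^{-\beta t}S^p(t)=S^p(0)e^{p\rho t}$. Choose $p'<p$ close to $p$. Buying stock at time zero and selling at a sufficiently small proportional rate yields $\langle C^{p'}\rangle=\infty$. The frictionless value for $c^{p'}$ is finite ([16], Remark 5.2). Hence the infimum is zero. □

REMARK 8.2. The sharpness of the exact bounds does not depend on the kink in $\min(c,1)$ or on satiation. This function is a uniform limit of bounded, smooth, strictly concave utilities satisfying the Inada conditions. The strict inequalities furnished by Proposition 7.2 and Lemma 6.2 survive a small uniform perturbation of $U$. The exact formulas in Theorems 2.1 and 2.2 therefore hold within that smaller class as well.

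REMARK 8.3. We have not estimated the range of $\varepsilon$ in which the exact formulas hold, and we do not claim equality in Theorem 2.1 when $\theta_p+\theta_q=2$. Proposition 3.1 shows that, for any cost, finding a return which compensates all agents is a problem about the one utility function $\min(c,1)$.
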